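# Sharp Convergence Rates for Entropic Smoothing of Multi-Slot First-Price Pacing Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic smoothing makes multi-slot first-price pacing equilibria computable in very large ad markets, at the cost of a bias in the bids. Xie, Tu, Gao, Zhang, and Kumar bound this bias by $O(\sqrt T)$ at temperature $T$, observe linear decay in experiments, and ask for a sharper rate. We prove a linear rate that does not deteriorate as the market grows. If the log click-through rates have bounded conditional densities and no impression can cost more than half of a budget, the expected budget-weighted mean error of the log-bids is $O(T)$. The constants are explicit, and no gap between scores is required. Without either assumption, every bid in a market with $M$ campaigns has relative error $O(MT\log(1/T))$. Both rates are optimal, and neither assumption can be dropped from the first. The proof treats the annealing path as an electrical network and averages each effective conductance over a single click-through rate.

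## 1 Introduction

An ad platform keeps a campaign within its budget by scaling down its bids. When all campaigns are scaled at once, the natural resting point is a *first-price pacing equilibrium* (FPPE): nobody overspends, and nobody is scaled down while budget remains. Its bids are unique and solve a convex program, whether a request sells one slot [3] or several [1, 2]. That program is not smooth, so Xie et al. [1] replace the top-$K$ allocation by a sigmoid at temperature $T$ and solve the smoothed market on GPUs.

This paper concerns the error of that replacement. The convergence theorem of [1] states that the pacing multipliers $\beta_j$, weighted by the budgets $B_j$, satisfy

$$\sum_j B_j\bigl(\beta_j^\star(\mathbf T)-\beta_j^\star\bigr)^2\le 4\,\Gamma_{\mathbf T},\tag{1}$$

where $\Gamma_{\mathbf T}$ is linear in the temperatures. The guaranteed error is thus of order $\sqrt T$, while the errors measured in [1] are of order $T$. Sharpening (1) is their open question (iv).

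**Application: the accuracy of price anchors.** The equilibrium bids serve in [1] as per-campaign reference prices. The smoothed program has curvature of order $1/T$, so the temperature should be as high as accuracy allows. For a target error $\alpha$, a square-root rate requires $T$ of order $\alpha^2$, while a linear rate permits $T$ of order $\alpha$. At production scale this gain is real only if the constant does not grow with the number of campaigns.

**Why diffuse rates.** No such bound holds for all markets. A chain of $T^{-1/2}$ exactly tied campaigns has error of order $\sqrt T$ (Section 6.1). Assuming that ties are absent is not a remedy, because equilibrium bids adjust to create them, and the ties can survive small perturbations of the data (Section 6.2). We assume instead that the rates carry some noise, and we allow any pattern of ties.

**Contributions.**

- **A linear rate at any scale** (Section 4). The expected mean error is at most $(31+14\phi)\tau$, where $\phi$ bounds the densities and $\tau$ is the temperature relative to the scores. The root-mean-square error, which (1) measures, is also linear whenever $\tau$ is at least the largest budget share $\varepsilon$ of one impression.
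- **Per-campaign guarantees in every market** (Section 5). In the model of [1], with no assumption on the market, the rate improves from $\sqrt T$ to $T\log(1/T)$ and holds for each campaign separately. A tail bound that is free of $M$ comes from the same proof.
- **Matching lower bounds** (Section 6). Three explicit families show that the linear and $MT\log(1/T)$ rates are optimal and that both assumptions are needed.

**Table 1.** Error bounds at small relative temperature $\tau$. Means are budget-weighted, $\bar B$ is the total budget, and $L=\log(\chi/\tau)$, with $\chi$ defined in Section 5. The last two rows hold in expectation.

| Error | Markets | Bound | Source |
|---|---|---|---|
| Root mean square | all | $2\sqrt\tau$ | [1] |
| Largest | all | $2(M+2)\tau L$ | Theorem 5.1(a) |
| Campaign $j$ | all | $O\bigl(\tau L+\sqrt{\tau L\log(\bar B/B_j)}\bigr)$ | Theorem 5.1(b) |
| Mean | diffuse | $(31+14\phi)\tau$ | Theorem 4.7(a) |
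| Root mean square | diffuse | $\sqrt{\phi\tau(15\tau+2\varepsilon)}$ and $O\bigl(\tau^{3/4}\sqrt{(1+\phi)L}\bigr)$ | Theorem 4.7(b), Corollary 5.2 |

## 2 Related Work

**Closest work.** The model, the smoothing, and the bound (1) are due to Xie et al. [1, Theorem 4.11]. Their proof compares the hard and smoothed objective values and then applies strong convexity, which introduces the square root. We use their structural results and estimate the motion of the bids directly. We know of no earlier improvement of (1) for this model.

**Pacing and market equilibria.** Conitzer et al. [3] developed the single-slot FPPE. Afiouni and Kroer [2] extend its convex program to bid-maximizing pay-your-bid mechanisms. For Fisher markets, Chen, Jiang, and So [4] combine entropic smoothing with acceleration, and they recover exact prices once the error falls below an instance-dependent gap.

**The bias of entropic regularization.** Cominetti and San Martín [5] and Weed [6] analyze entropic penalties in linear programming. Nenna, Pegon, and Tocquec [7] give an asymptotic linear rate for the dual of a fixed discrete unbalanced transport problem. Schmitzer [8] proves a size-dependent stability bound for entropic transport potentials, the nearest analogue of Theorem 5.1(a). In semi-discrete transport, where one side is a continuum with a regular density, the potentials converge faster than linearly, with constants that depend on the discrete side [9, 10]. Theorem 4.7 concerns a finite market, ties included, and its constants are independent of the market's size.

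**Techniques.** Our input model is that of smoothed analysis [11], in the bounded-density form of Beier and Vöcking [12]. Integrating a monotone response over one random coefficient is the idea behind their isolating lemma and behind Wegner's estimate [13]. Differentiation along the regularization path appears in [5, 7, 10], and Laplacian formulas for the sensitivity of network flows appear in [14]. We also use the sign test of Brezis and Strauss [15], Thomson's principle [16], and a level-set iteration in the manner of Stampacchia [17].

## 3 Hard and Smoothed Pacing Equilibria

### 3.1 Setting and notation

There are $M$ campaigns and finitely many requests. Request $i$ has $M_i$ eligible campaigns and $K_i$ identical slots, with $1\le K_i\le M_i$. Each campaign is eligible somewhere and takes at most one slot per request.

Campaign $j$ has a budget $B_j>0$ and a bid $0<b_j\le\mathrm{cap}_j$. Put $x_j=\log b_j$, $\beta_j=b_j/\mathrm{cap}_j$, and $\bar B=\sum_jB_j$. An eligible pair $(i,j)$ has a rate $r_{ij}>0$, a score $s_{ij}=b_jr_{ij}$, and a value $v_{ij}=\mathrm{cap}_jr_{ij}$. The normalization $r_{ij}\le1$ of [1] is immaterial, since rates and caps can be rescaled inversely.

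An allocation satisfies $0\le p_{ij}\le1$ and $\sum_jp_{ij}=K_i$. Campaign $j$ spends $S_j=\sum_ip_{ij}s_{ij}$. The *pacing conditions* are

$$S_j\le B_j,\qquad\text{with equality if }b_j<\mathrm{cap}_j.\tag{2}$$

A campaign is *paced* if $b_j<\mathrm{cap}_j$ and *capped* otherwise. Because $S_j\le b_j\sum_ir_{ij}$, condition (2) forces

$$b_j\ge\underline b_j:=\min\Bigl\{\mathrm{cap}_j,\ B_j\big/\textstyle\sum_ir_{ij}\Bigr\}.\tag{3}$$

A request is *contested* if $K_i<M_i$. On any other request $p_{ij}=1$ for all candidates. Let $E$ be the set of eligible pairs $e=(i,j)$ with $i$ contested. When a vector is indexed by campaigns or by requests, the subscript $e$ selects the entry of the campaign or request of $e$.

### 3.2 Background: the two equilibria

The *hard FPPE* $(\mathbf b^\star,\mathbf p^\star)$ satisfies (2) when each request gives its slots to its $K_i$ highest scores, with ties split fractionally. It exists, and its bids are unique [1, Theorems 3.6 and 3.7].

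Given temperatures $T_i>0$, the smoothed allocation on a contested request is

$$p_{ij}=\sigma(u_{ij}),\qquad u_{ij}=\frac{s_{ij}-c_i}{T_i},\qquad \sigma(u)=\frac1{1+\exp(-u)},$$

where the threshold $c_i$ solves $\sum_jp_{ij}=K_i$. We use three results from [1, Section 4].

1. The threshold is a smooth function of the scores and the temperature.
2. The map $\mathbf x\mapsto\mathbf S-\mathbf B$ is the gradient of a convex potential whose Hessian is at least $\operatorname{diag}(\mathbf S)$.
3. This potential has a unique minimizer subject to the caps, characterized by (2). It is the *smoothed FPPE* $\mathbf b^\star(\mathbf T)$. It satisfies (1) with $\Gamma_{\mathbf T}=\sum_iT_iM_iH_{\rm bin}(K_i/M_i)$, where $H_{\rm bin}$ is the binary entropy.

We measure the error and the total temperature by

$$\delta_j:=\log\frac{b_j^\star(\mathbf T)}{b_j^\star},\qquad \Lambda_{\mathbf T}:=\sum_{i\text{ contested}}T_iM_i .$$

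Multipliers are at most one, so $|\beta_j^\star(\mathbf T)-\beta_j^\star|\le|\delta_j|$. Also $\Gamma_{\mathbf T}\le\Lambda_{\mathbf T}\le(\max_iM_i)\,\Gamma_{\mathbf T}$.

The *relative temperature* is at most $\tau$ if

$$T_i\le\tau\,\underline b_jr_{ij}\qquad\text{for all }(i,j)\in E.\tag{4}$$

Summing (4) over $E$ gives $\Lambda_{\mathbf T}\le\tau\bar B$.

### 3.3 Diffuse markets

**Definition 3.1 (Diffuse market).** Let $\phi>0$ and $0<\varepsilon\le1/2$. Fix all market data, including the temperatures, except the log-rates $\xi_e=\log r_e$ for $e\in E$, which are random. The market is *$(\phi,\varepsilon)$-diffuse* if the following hold.

1. *Bounded density:* $\boldsymbol\xi$ has a joint density, and the conditional density of each $\xi_e$ given the other coordinates is at most $\phi$.
2. *Affordable impressions:* almost surely $v_{ij}\le\varepsilon B_j$ for all $(i,j)\in E$.

For example, take any market with $v_{ij}\le B_j/2$ and lower each log-rate by an independent uniform amount in $[0,1/\phi]$. The result is $(\phi,1/2)$-diffuse. The definition also allows dependent rates.

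## 4 A Linear Rate at Any Scale

We follow the smoothed FPPE at temperatures $t\mathbf T$ as $t$ falls from $1$ to $0$. Its speed is controlled by one effective conductance per pair, and each conductance is small on average.

### 4.1 The annealing path

In this section $\mathbf x,\mathbf s,\mathbf c,\mathbf u,\mathbf p$ refer to the smoothed FPPE with parameters $(t,\boldsymbol\xi)\in(0,\infty)\times\mathbb R^E$. For $e=(i,j)$ write

$$T_e:=tT_i,\qquad a_e:=p_e(1-p_e),\qquad \Lambda:=\sum_eT_e=t\Lambda_{\mathbf T}.$$

Since $1/a_e=2+2\cosh u_e\ge4+u_e^2+u_e^4/12$,

$$a_e|u_e|\le\tfrac14,\qquad a_eu_e^2\le\tfrac12,\qquad a_e(1+u_e^2)^2\le12.\tag{5}$$

**Lemma 4.1 (Regularity).** *The map $(t,\boldsymbol\xi)\mapsto(\mathbf x,\mathbf c,\mathbf p)$ is locally Lipschitz, and hence differentiable almost everywhere. Wherever it is differentiable, $x_j$ has zero derivative if $j$ is capped, and $S_j$ has zero derivative if $j$ is paced.*

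The proof is in Appendix A.1. Call a point of differentiability *regular*. At a regular point put

$$y_j=t\,\partial_tx_j,\qquad\gamma_i=t\,\partial_tc_i,\qquad q_e=t\,\partial_tp_e.$$

Then $y_j=0$ for capped campaigns. Differentiating the sigmoid, the capacities, and the budgets gives

$$q_e=\frac{a_e}{T_e}\bigl(s_ey_e-\gamma_e-T_eu_e\bigr),\qquad\sum_{e\ni i}q_e=0,\qquad B_jy_j+\sum_{e\ni j}s_eq_e=0\quad(j\text{ paced}).\tag{6}$$

**Lemma 4.2 (Energy).** *At a regular point let $Y=\sum_jB_jy_j^2$, $Q=\sum_eT_eq_e^2/a_e$, and $\Theta=\sum_eT_ea_eu_e^2$. Then*

$$Y+Q\le\sum_eT_e|u_eq_e|\le\Theta\le\Lambda/2,\qquad Y\le\Theta/4.$$

*Proof.* The last two equations of (6) give $Y+\sum_eq_e(s_ey_e-\gamma_e)=0$. By the first equation, this reads $Y+Q=-\sum_eT_eu_eq_e$. Cauchy–Schwarz gives $\sum_eT_e|u_eq_e|\le\sqrt{\Theta Q}$. Hence $Q\le\Theta$ and $Y\le\sqrt{\Theta Q}-Q\le\Theta/4$. Finally, $\Theta\le\Lambda/2$ by (5). ∎

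On its own, this estimate gives only the square-root rate.

### 4.2 One conductance per pair

Let $W$ be the space of vectors $(\mathbf g,\boldsymbol\eta)$, indexed by campaigns and contested requests, with $g_j=0$ for every capped campaign. The *effective conductance* of $e\in E$ is

$$\kappa_e:=\min_{(\mathbf g,\boldsymbol\eta)\in W}\Bigl\{\sum_jB_jg_j^2+\sum_{f\in E}\frac{a_f}{T_f}\bigl(s_fg_f-\eta_f+\mathbf 1_{f=e}\bigr)^2\Bigr\}.\tag{7}$$

It measures how much allocation $e$ gains from a small ranking bonus after all bids and thresholds have adjusted. It can be as large as order $1/T_e$. When it is large, however, a small change in the pair's own rate moves its allocation quickly.

**Lemma 4.3 (Own-rate response).** *At a regular point, every $e=(i,j)\in E$ satisfies*

$$\frac{\partial p_e}{\partial\xi_e}\ \ge\ s_e\kappa_e\Bigl(1-\frac{p_es_e}{B_j}\Bigr)\ \ge\ 0.$$

The proof is in Appendix A.2. Since $p_e$ can cross the unit interval only once, large conductances are rare.

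**Lemma 4.4 (Averaging).** *In a $(\phi,\varepsilon)$-diffuse market, for almost every $t$, every $e\in E$, and every continuous $\psi\ge0$,*

$$\mathbb E\bigl[s_e\kappa_e\,\psi(u_e)\bigr]\le2\phi\int_0^1\psi\Bigl(\log\frac p{1-p}\Bigr)\,dp.$$

*Proof.* By Fubini's theorem, for almost every $t$ and almost every value of the other log-rates, almost every $\xi_e$ gives a regular point. The excluded values have probability zero because $\boldsymbol\xi$ has a density.

On each remaining line, $p_e$ is locally Lipschitz and, by Lemma 4.3, nondecreasing. Almost surely $p_es_e\le v_e\le B_j/2$, so $s_e\kappa_e\le2\,\partial p_e/\partial\xi_e$. The conditional expectation is therefore at most

$$2\phi\int_{\mathbb R}\psi(u_e)\frac{\partial p_e}{\partial\xi_e}\,d\xi_e.$$

The substitution $p=p_e$ completes the proof. ∎

### 4.3 Conductances bound the speed of the path

**Proposition 4.5 (Speed).** *In any market, at a regular point,*

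$$\sum_jB_j|y_j|\le31\,\Lambda+5\sum_{e\in E}T_e|u_e|\,s_e\kappa_e.$$

The proof (Appendix A.3) reads (6) as an electrical network. Each campaign is joined to the ground by a conductance $B_j$, and cooling places a battery on each pair. A single battery sends no more current through the ground than through its own edge, and its effective conductance determines the latter. This reading is not exact, because candidates on one request pay different scores. The term $31\Lambda$ covers the discrepancy.

For the mean square we also need a lower bound on the conductances.

**Lemma 4.6 (Local resistance).** *If $v_{ij}\le\varepsilon B_j$ on $E$ and $\varepsilon\le1/2$, then for every $e\in E$,*

$$1\le\kappa_e\Bigl(\frac{9T_e}{4a_e}+2\varepsilon s_e\Bigr).$$

The proof is in Appendix A.4.

### 4.4 Linear convergence to the hard equilibrium

**Theorem 4.7 (Linear rate).** *Consider a $(\phi,\varepsilon)$-diffuse market with any temperatures $\mathbf T>0$.*

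*(a) The log-bid errors satisfy*

$$\boxed{\ \mathbb E\sum_jB_j|\delta_j|\le(31+14\phi)\,\Lambda_{\mathbf T}.\ }$$

*(b) If (4) holds almost surely, then*

$$\mathbb E\sum_jB_j\bigl(\beta_j^\star(\mathbf T)-\beta_j^\star\bigr)^2\le\mathbb E\sum_jB_j\delta_j^2\le\phi\,(15\tau+2\varepsilon)\,\Lambda_{\mathbf T}.$$

*Proof.* By (1), $\mathbf x\to\log\mathbf b^\star$ as $t\to0$. Lemma 4.1 then gives, almost surely,

$$|\delta_j|\le\int_0^1|y_j|\,\frac{dt}t.\tag{8}$$

(a) Apply Lemma 4.4 with $\psi(u)=|u|$, for which the integral equals $2\log2$. By Proposition 4.5, for almost every $t$,

$$\mathbb E\sum_jB_j|y_j|\le(31+20\phi\log2)\,t\Lambda_{\mathbf T}.$$

Insert this in (8) and use $20\log2<14$.

(b) For $t\le1$, (3) and (4) give $T_e\le\tau s_e$. Multiplying Lemma 4.6 by $a_eu_e^2$ and using (5),

$$a_eu_e^2\le s_e\kappa_e\bigl(\tfrac94\tau u_e^2+\varepsilon\bigr).$$

Since $\int_0^1\log^2\frac p{1-p}\,dp=\pi^2/3$, Lemma 4.4 yields $\mathbb E[a_eu_e^2]\le\phi(15\tau+2\varepsilon)$.

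Put $C=\phi(15\tau+2\varepsilon)\Lambda_{\mathbf T}$. Lemma 4.2 gives $\mathbb EY\le tC/4$. By (8) and Minkowski's integral inequality,

$$\Bigl(\mathbb E\sum_jB_j\delta_j^2\Bigr)^{1/2}\le\int_0^1\frac{\sqrt{tC}}2\,\frac{dt}t=\sqrt C.\qquad∎$$

Under (4), dividing by $\bar B$ gives a mean error of at most $(31+14\phi)\tau$. When $\tau\ge\varepsilon$, it gives a root-mean-square error of at most $\sqrt{17\phi}\,\tau$. Neither bound involves the number of campaigns, the number of requests, or the spread of the budgets.

## 5 Guarantees for Every Campaign in Every Market

We now drop Definition 3.1. Let $c_i^\star$ be the $K_i$-th largest hard-equilibrium score on request $i$. Choose $\tau\le1/4$ and $\chi\ge1$ such that

$$T_i\le\tau c_i^\star\quad(i\text{ contested}),\qquad\sum_{i:(i,j)\in E}M_iv_{ij}\le\chi B_j\quad(\text{all }j).\tag{9}$$

The first requirement is weaker than (4). Put

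$$L=\log(\chi/\tau),\qquad h=2\tau L,\qquad\rho_j=b_j^\star(\mathbf T)/b_j^\star.$$

**Theorem 5.1 (Per-campaign rate).** *In every market, if $h\le1/2$, then:*

*(a) every campaign satisfies*

$$|\rho_j-1|\le2(M+2)\,\tau\log(\chi/\tau);$$

*(b) for every $0\le z\le1$,*

$$\sum_{j:\,|\rho_j-1|>3h+z}B_j\le\bar B\exp\Bigl(-\frac{z^2}{4h}\Bigr).$$

*In particular, $|\rho_j-1|\le3h+2\sqrt{h\log(\bar B/B_j)}$ whenever the last term is less than one.*

The proof (Appendix B) couples the two allocations. Apart from a very small mass, smoothing moves slots from $j$ to $k$ only when $\rho_k\ge\rho_j-h$. The budget constraints then force the level sets of $|\rho_j-1|$ to shrink quickly.

Combining the tail bound with Theorem 4.7(a) improves the exponent in (1) even when $\tau$ is far below $\varepsilon$.

**Corollary 5.2 (Mean square at low temperature).** *In a $(\phi,\varepsilon)$-diffuse market, suppose that (4) and (9) hold almost surely and that $4L\sqrt\tau\le1$. Then*

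$$\frac1{\bar B}\,\mathbb E\sum_jB_j\bigl(\beta_j^\star(\mathbf T)-\beta_j^\star\bigr)^2\le8(31+14\phi)L\,\tau^{3/2}+\tau^2.$$

*Proof.* Take $z=4L\sqrt\tau$. Then $3h\le z\le1$ and $\exp(-z^2/(4h))=\exp(-2L)\le\tau^2$. The error of a multiplier is at most $\min\{1,|\rho_j-1|,|\delta_j|\}$.

Campaigns with $|\rho_j-1|\le2z$ thus contribute at most $2z\sum_jB_j|\delta_j|$. By Theorem 5.1(b), the others contribute at most $\tau^2\bar B$. Apply Theorem 4.7(a) and $\Lambda_{\mathbf T}\le\tau\bar B$. ∎

## 6 Lower Bounds

We ask whether the rates or the assumptions can be improved. All the examples use a common temperature $T$, and Appendix C constructs them.

### 6.1 How large can the error be without noise?

**Proposition 6.1 (A tied chain).** *For every $n\ge1$ there is a market with $n+1$ campaigns, $B_j=4$, $v_{ij}\le B_j/2$, and $\Lambda_{\mathbf T}=2nT$, such that for all $T\le1/(8n^2)$,*

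$$\sum_jB_j|\delta_j|\ge n^2T\log\frac1{2n^2T}.$$

*It satisfies (9) with $\tau=T$ and $\chi=2$, and all equilibrium bids and caps lie in $[4/5,2]$.*

In this market $|\delta_j|$, $|\rho_j-1|$, and the error of $\beta_j$ agree up to constant factors. There are two consequences.

- For $T\le1/(8n^4)$, some campaign has $|\delta_j|\ge\frac18nT\log(2/T)$. Theorem 5.1(a) is therefore tight, including the factor $M$ and the logarithm.
- At $T=1/(8n^2)$, the mean error is at least a constant times $\sqrt T$. Theorem 4.7(a) therefore fails without the density assumption.

### 6.2 Can a diffuse market converge faster?

**Proposition 6.2 (A persistent tie).** *For $\phi=20n$ with an integer $n\ge5$, there is a $(\phi,1/2)$-diffuse market in which, almost surely and for all $T\le1/\phi$,*

$$\sum_jB_j|\delta_j|\ge\phi\Lambda_{\mathbf T}/80.$$

Thus Theorem 4.7(a) has the right order in both $\phi$ and $\Lambda_{\mathbf T}$. Disjoint copies give arbitrarily large examples.

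### 6.3 Must impressions be affordable?

**Proposition 6.3 (One expensive impression).** *There is a market with three campaigns in which $\sum_jB_j|\delta_j|/\Lambda_{\mathbf T}\to\infty$ as $T\to0$, for every choice of rates in $[1/2,1]$.*

Bounded density alone therefore does not give a linear rate.

## 7 Discussion

**Limitations.** Theorem 4.7 holds in expectation, and we have not optimized its constants. It takes budgets and temperatures to be fixed before the rates are drawn. The synthetic experiments of [1] compute both from the realized rates, so the theorem matches their observed order of convergence without covering that exact protocol. Theorem 5.1 has no such restriction. All our bounds concern the exact smoothed equilibrium, not the iterates of a solver.

**Open theoretical questions.** (i) *Stronger norms:* for $\tau\ll\varepsilon$, our size-independent root-mean-square exponent is $3/4$ up to a logarithm. We have not proved that it is $1$, nor a size-independent linear rate for each campaign. (ii) *Position-dependent slots:* one rate then enters several thresholds, and Lemma 4.3 would need a replacement.

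## 8 Conclusion

In every fixed market, entropic smoothing moves each bid by $O(T\log(1/T))$. The square-root rate is attained only along families of markets that change with the temperature, such as growing chains of ties. When rates are diffuse and impressions are affordable, the expected mean error is linear in the temperature, however large the market.

## A Deferred Proofs for Section 4

### A.1 Proof of Lemma 4.1

Let the parameters $\pi=(t,\boldsymbol\xi)$ and $\pi'$ range over a compact convex set. By (3), their equilibria $\mathbf x$ and $\mathbf x'$ lie in a fixed compact box. On this box the smooth spend map $\mathbf S(\mathbf x,\pi)$ is $C$-Lipschitz in $\pi$ for some $C$, and all its coordinates are at least some $m>0$.

Adding the optimality conditions at $\mathbf x$ and $\mathbf x'$ gives

$$\langle\mathbf S(\mathbf x,\pi)-\mathbf S(\mathbf x',\pi'),\mathbf x-\mathbf x'\rangle\le0.$$

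Together with the Hessian bound, this yields

$$m\|\mathbf x-\mathbf x'\|^2\le\langle\mathbf S(\mathbf x,\pi)-\mathbf S(\mathbf x',\pi),\mathbf x-\mathbf x'\rangle\le C\|\pi-\pi'\|\,\|\mathbf x-\mathbf x'\|.$$

So $\mathbf x$ is locally Lipschitz. The same holds for $\mathbf c$ and $\mathbf p$, which are smooth functions of $(\mathbf x,\pi)$. Rademacher's theorem gives differentiability almost everywhere.

A capped $x_j$ is at its global maximum, so its derivative vanishes where it exists. A paced campaign stays paced nearby, and there $S_j=B_j$. ∎

### A.2 Proof of Lemma 4.3

**The minimizer.** Let $(\mathbf g,\boldsymbol\eta)$ attain (7), and put $I_f=\frac{a_f}{T_f}(s_fg_f-\eta_f+\mathbf 1_{f=e})$. For all $(\tilde{\mathbf g},\tilde{\boldsymbol\eta})\in W$,

$$\sum_kB_kg_k\tilde g_k+\sum_fI_f(s_f\tilde g_f-\tilde\eta_f)=0.\tag{10}$$

Testing with $(\mathbf g,\boldsymbol\eta)$ itself shows that $I_e=\kappa_e$.

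Next test with the negative parts $(\mathbf g^-,\boldsymbol\eta^-)$, where $z^-=\max\{-z,0\}$. The map $z\mapsto z^-$ is nonincreasing and $s_fg_f^-=(s_fg_f)^-$, so every term with $f\ne e$ is nonpositive. Hence

$$B_j(g_j^-)^2\le\sum_kB_k(g_k^-)^2\le\kappa_es_eg_j^-,\qquad\text{so}\qquad g_j\ge-\frac{s_e\kappa_e}{B_j}.\tag{11}$$

**Reciprocity.** Let a prime denote $\partial/\partial\xi_e$. By Lemma 4.1, $(\mathbf x',\mathbf c')\in W$. Moreover,

$$p_f'=\frac{a_f}{T_f}\bigl(s_fx_f'-c_f'+s_e\mathbf 1_{f=e}\bigr).$$

These derivatives sum to zero on each request. Each paced campaign $k$ satisfies

$$B_kx_k'+p_es_e\mathbf 1_{k=j}+\sum_{f\ni k}s_fp_f'=0.$$

Multiply this equation by $g_k$ and sum over $k$. Then subtract $\sum_fp_f'\eta_f=0$ to obtain

$$\sum_kB_kx_k'g_k+\sum_f\frac{T_f}{a_f}p_f'I_f=p_e'-p_es_eg_j.$$

Testing (10) with $(\mathbf x',\mathbf c')$ shows that the left side equals $s_eI_e=s_e\kappa_e$. Thus

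$$p_e'=s_e\kappa_e+p_es_eg_j,$$

and (11) gives the first inequality of the lemma. The second holds because $p_es_e\le S_j\le B_j$. ∎

### A.3 Proof of Proposition 4.5

We first treat an exact electrical network.

**Lemma A.1 (Network bound).** *Consider a bipartite graph on some of the campaigns and requests, with edge weights $\omega_e>0$. Call a vector on its nodes admissible if it vanishes at capped campaigns. Define*

$$k_e=\min_{(\mathbf g,\boldsymbol\eta)\text{ admissible}}\Bigl\{\sum_jB_jg_j^2+\sum_f\omega_f(g_f-\eta_f+\mathbf 1_{f=e})^2\Bigr\}.$$

*For an admissible $(\mathbf y,\boldsymbol\zeta)$ and real numbers $\theta_e$, put*

$$F_e=\omega_e(y_e-\zeta_e-\theta_e),\qquad\mu_i=-\sum_{e\ni i}F_e,\qquad\mu_j=B_jy_j+\sum_{e\ni j}F_e\quad(j\text{ paced}).$$

*Then, with all sums taken within the graph,*

$$\sum_jB_j|y_j|\le\|\boldsymbol\mu\|_1+2\sum_ek_e|\theta_e|.$$

*Proof.* Delete isolated requests. For every admissible $(\mathbf g,\boldsymbol\eta)$,

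$$\sum_jB_jy_jg_j+\sum_eF_e(g_e-\eta_e)=\sum_{j\text{ paced}}\mu_jg_j+\sum_i\mu_i\eta_i.\tag{12}$$

The form $\sum_jB_jg_j^2+\sum_e\omega_e(g_e-\eta_e)^2$ is positive definite. Hence (12) determines $(\mathbf y,\boldsymbol\zeta)$ as a linear function of $(\boldsymbol\mu,\boldsymbol\theta)$, and it suffices to treat two cases.

If $\boldsymbol\theta=0$, test (12) with $(\operatorname{sgn}\mathbf y,\operatorname{sgn}\boldsymbol\zeta)$. Every edge term is nonnegative, so $\sum_jB_j|y_j|\le\|\boldsymbol\mu\|_1$.

If $\boldsymbol\mu=0$ and $\theta_f=-\mathbf 1_{f=e}$, then $(\mathbf y,\boldsymbol\zeta)$ is the minimizer that defines $k_e$. Testing (12) with this minimizer gives $F_e=k_e$. In the sign test only the term of $e$ can be negative, and it is at least $-2k_e$. Hence $\sum_jB_j|y_j|\le2k_e$. ∎

We now return to (6). Put $F_e=c_eq_e$. Since $s_e=c_e+T_eu_e$,

$$\sum_{e\ni i}F_e=0,\qquad B_jy_j+\sum_{e\ni j}F_e=-\sum_{e\ni j}T_eu_eq_e\quad(j\text{ paced}).\tag{13}$$

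**Step 1 (pairs that carry little flow).** Call $e$ *good* if $s_e\ge4T_e(1+u_e^2)$, and *bad* otherwise. A bad pair has $|c_e|\le s_e+T_e|u_e|\le\frac92T_e(1+u_e^2)$. By Cauchy–Schwarz, (5), and Lemma 4.2,

$$\sum_{e\text{ bad}}|F_e|\le\tfrac92\sqrt{12\Lambda\,Q}\le\tfrac92\sqrt6\,\Lambda.\tag{14}$$

A good pair has $T_e|u_e|\le s_e/8$ and $T_ea_eu_e^2\le p_es_e/4$. Therefore

$$\tfrac78s_e\le c_e\le\tfrac98s_e\quad(e\text{ good}),\qquad\sum_{e\ni j,\ e\text{ good}}T_ea_eu_e^2\le\frac{B_j}4.\tag{15}$$

For each request with a good pair, put $\zeta_i=\gamma_i/c_i$. On good pairs the first equation of (6) becomes

$$F_e=\omega_e(y_e-\zeta_e-\theta_e),\qquad\omega_e=\frac{a_ec_e^2}{T_e},\qquad\theta_e=\frac{T_eu_e(1-y_e)}{c_e}.\tag{16}$$

**Step 2 (cutting off large velocities).** By (16), a good pair satisfies

$$|F_e|\,|y_e-\zeta_e|\le\frac{T_eq_e^2}{a_e}+T_e|u_eq_e|\,(1+|y_e|).$$

Sum this over good pairs. Cauchy–Schwarz, (15), and Lemma 4.2 give

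$$\sum_{e\text{ good}}|F_e|\,|y_e-\zeta_e|\le Q+\frac\Lambda2+\frac{\sqrt{QY}}2\le\frac98\Lambda.$$

Say that a good pair *crosses* the level $\ell$ if exactly one of $|y_e|$ and $|\zeta_e|$ is at most $\ell$. The levels it crosses form a set of length at most $|y_e-\zeta_e|$. Hence some $\ell\in[\frac16,\frac13]$ satisfies

$$\sum_{e\text{ crossing }\ell}|F_e|\le\tfrac{27}4\Lambda.\tag{17}$$

Define a graph $\mathcal N$ as follows. Its nodes are the campaigns with $|y_j|\le\ell$ and the requests that have a good pair and satisfy $|\zeta_i|\le\ell$. Its edges are the good pairs between these nodes. On these edges,

$$|\theta_e|\le\frac{4T_e|u_e|}{3c_e}.\tag{18}$$

The omitted campaigns have $|y_j|>1/6$, so

$$\sum_{j\notin\mathcal N}B_j|y_j|\le6Y\le\tfrac34\Lambda.$$

We apply Lemma A.1 on $\mathcal N$. By (13), its residuals $\boldsymbol\mu$ come from three sources: bad pairs, each counted at most twice; crossing pairs, each counted at most once; and the terms $T_eu_eq_e$. Thus (14), (17), and Lemma 4.2 give

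$$\|\boldsymbol\mu\|_1\le\bigl(9\sqrt6+\tfrac{27}4+\tfrac12\bigr)\Lambda\le30\Lambda.$$

Adding back the omitted campaigns,

$$\sum_jB_j|y_j|\le31\Lambda+2\sum_{e\in\mathcal N}k_e|\theta_e|.\tag{19}$$

**Step 3 (comparing conductances).** Fix an edge $e$ of $\mathcal N$, and let $(\mathbf g,\boldsymbol\eta)$ attain (7). In the definition of $k_e$, use the trial values $c_eg_j$ at campaigns and $c_e\eta_i/c_i$ at requests. Since $c_f=s_f-T_fu_f$,

$$\frac{k_e}{c_e^2}\le\sum_jB_jg_j^2+\sum_{f\text{ good}}\frac{a_f}{T_f}\bigl(s_fg_f-\eta_f+\mathbf 1_{f=e}-T_fu_fg_f\bigr)^2.$$

Apply $(X-Z)^2\le\frac53X^2+\frac52Z^2$ with $Z=T_fu_fg_f$. By (15), the terms in $Z$ total at most $\frac58\sum_jB_jg_j^2$. Since $1+\frac58\le\frac53$, we get $k_e\le\frac53c_e^2\kappa_e$.

With (18) and (15), this gives

$$2k_e|\theta_e|\le\tfrac{40}9\,T_e|u_e|\,c_e\kappa_e\le5\,T_e|u_e|\,s_e\kappa_e.$$

Substituting into (19) proves the proposition. ∎

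### A.4 Proof of Lemma 4.6

Let $f$ range over the other pairs of the request of $e$. Put $A=\sum_fa_f$ and $w_f=a_f/A$.

We claim that $A\ge a_e$. Let $Z$ be $K_i$ minus a sum of independent Bernoulli variables with means $p_f$. Then $Z$ is an integer with mean $p_e$ and variance $A$. Since $Z^2\ge Z$, we have $A\ge p_e-p_e^2=a_e$.

Let $(\mathbf g,\boldsymbol\eta)$ attain (7). The threshold cancels in the identity

$$1=(s_eg_e-\eta_e+1)-\sum_fw_f(s_fg_f-\eta_f)-s_eg_e+\sum_fw_fs_fg_f.$$

The campaigns of these pairs are distinct, so Cauchy–Schwarz gives

$$1\le\kappa_e\Bigl(\frac{T_e}{a_e}+\frac{T_e}A+\frac{s_e^2}{B_e}+\sum_f\frac{w_f^2s_f^2}{B_f}\Bigr)\le\kappa_e\Bigl(\frac{2T_e}{a_e}+\varepsilon s_e+\varepsilon\sum_fw_f^2s_f\Bigr).$$

Now $s_f\le s_e+T_e|u_e|+T_e|u_f|$. By (5), both $|u_e|$ and $w_f|u_f|$ are at most $1/(4a_e)$. Hence

$$\sum_fw_f^2s_f\le s_e+\frac{T_e}{2a_e}.$$

The lemma follows because $\varepsilon\le1/2$. ∎

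## B Deferred Proof for Section 5

We prove Theorem 5.1. Unstarred quantities refer to the smoothed FPPE at $\mathbf T$. For a set $A$ of campaigns write $B(A)=\sum_{j\in A}B_j$. Since $L\ge\log4>1$, we have $\tau\le h/2$.

**Step 1 (coupling the allocations).** On request $i$ both allocations have mass $K_i$. Choose $m^i_{jk}\ge0$ with

$$\sum_km^i_{jk}=p^\star_{ij},\qquad\sum_jm^i_{jk}=p_{ik},\qquad m^i_{jj}=\min\{p_{ij}^\star,p_{ij}\}.$$

A positive off-diagonal entry occurs only on a contested request. It has $p_{ij}^\star>0$ and $p_{ik}^\star<1$, and hence $s_{ij}^\star\ge c_i^\star\ge s_{ik}^\star$.

Call such an entry *exceptional* if $u_{ij}>L$ or $u_{ik}<-L$. Call all other positive entries, including diagonal ones, *ordinary*.

A row with $u_{ij}>L$ has off-diagonal mass at most $1-p_{ij}\le\exp(-L)$. A column with $u_{ik}<-L$ has mass $p_{ik}\le\exp(-L)$. The total exceptional mass $X_i$ on request $i$ is therefore at most $M_i\exp(-L)$. By (9),

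$$\sum_is_{ij}^\star X_i\le\tau B_j\qquad\text{for every }j.\tag{20}$$

An ordinary off-diagonal entry satisfies

$$c_i^\star(\rho_j-\rho_k)\le s_{ij}-s_{ik}\le2LT_i\le hc_i^\star.$$

Consequently every ordinary entry satisfies

$$\rho_j\le\rho_k+h,\qquad s_{ij}\le s_{ik}+hs_{ij}^\star,\qquad s_{ik}^\star\le s_{ij}^\star.\tag{21}$$

**Step 2 (shrinking level sets).** For $n\ge1$ let

$$A_n^+=\{j:\rho_j>1+nh\},\qquad A_n^-=\{j:\rho_j<1-nh\}.$$

A campaign $j\in A_{n+1}^+$ is paced in the hard equilibrium, so $\rho_jB_j=\sum_{i,k}m^i_{jk}s_{ij}$. By (21), its ordinary entries have $k\in A_n^+$. Using (20), (21), and $S_k\le B_k$,

$$\sum_{j\in A_{n+1}^+}\rho_jB_j\le B(A_n^+)+hB(A_{n+1}^+)+\tau\sum_{j\in A_{n+1}^+}\rho_jB_j.$$

For these campaigns,

$$(1-\tau)\rho_j-h\ge1+(1-\tau)nh-\tau(1+h)\ge1+\tfrac34(n-1)h.$$

A campaign $k\in A_{n+1}^-$ is paced in the smoothed equilibrium, so $B_k/\rho_k=\sum_{i,j}m^i_{jk}s_{ik}^\star$. Its ordinary entries have $j\in A_n^-$. Using (20), (21), and $S_j^\star\le B_j$,

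$$\sum_{k\in A_{n+1}^-}\frac{B_k}{\rho_k}\le B(A_n^-)+\tau B(A_{n+1}^-).$$

For these campaigns, $1/\rho_k-\tau\ge2-\rho_k-\tau\ge1+nh$.

With $A_n=A_n^+\cup A_n^-$, the two cases give

$$\bigl(1+\tfrac34(n-1)h\bigr)B(A_{n+1})\le B(A_n)\qquad(n\ge1).\tag{22}$$

**Step 3 (iteration).** For $n\ge2$, (22) shows that a nonempty $A_{n+1}$ is a proper subset of $A_n$. Since $|A_2|\le M$, the set $A_{M+2}$ is empty. This proves (a).

For (b), take $n=\lceil z/h\rceil$. Then $(n+2)h\le z+3h$ and $nh\le3/2$. Since $\log(1+w)\ge\frac23w$ on $[0,\frac98]$,

$$B(A_{n+2})\le\bar B\prod_{m=1}^n\bigl(1+\tfrac34mh\bigr)^{-1}\le\bar B\exp\Bigl(-\frac{hn(n+1)}4\Bigr)\le\bar B\exp\Bigl(-\frac{z^2}{4h}\Bigr).$$

The bound for campaign $j$ follows because the right side is less than $B_j$ once $z>2\sqrt{h\log(\bar B/B_j)}$. ∎

## C Deferred Proofs for Section 6

On a request with one slot and two scores $s$ and $s'$, the threshold is their midpoint. The first candidate therefore receives $\sigma((s-s')/(2T))$.

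### C.1 Proof of Proposition 6.1

**The market.** The campaigns are $0,\dots,n$. All budgets are $4$ and all rates are $1$. Campaign $0$ has cap $1$, and the others have cap $2$. For $i=1,\dots,n$, request $i$ has one slot and the candidates $i-1$ and $i$. Each campaign $j\ge1$ also has three requests on which it is the only candidate.

In the hard equilibrium all bids equal $1$ and campaign $i$ wins request $i$. Campaign $0$ can never exhaust its budget, so it also bids $1$ in the smoothed equilibrium. The stated values of $\Lambda_{\mathbf T}$, $\tau$, and $\chi$ are immediate, and (3) gives the range of the bids.

**The error.** Put $z=2n^2T\le1/4$ and $D=\sum_jB_j|\delta_j|$. Suppose that $D<\frac12z\log(1/z)$. Since $w\log(1/w)\le1/2$ for $w=\sqrt z$, this implies $D<\sqrt z/2\le1/4$. In particular, no campaign $j\ge1$ is capped.

Let $w_i$ be the share of request $i$ that goes to campaign $i-1$, and put $w_{n+1}=0$. The budget equations $b_j(4-w_j+w_{j+1})=4$ give

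$$w_i=4\sum_{j\ge i}\Bigl(1-\frac1{b_j}\Bigr)\le4\sum_{j\ge i}\log b_j\le D.$$

Therefore

$$b_i-b_{i-1}=2T\log\frac{1-w_i}{w_i}\ge2T\log\frac{3}{2\sqrt z}\ge T\log\frac1z.$$

It follows that $\log b_j\ge(b_j-1)/2\ge\frac12jT\log(1/z)$. Summing over $j$ gives $D\ge n^2T\log(1/z)=\frac12z\log(1/z)$, a contradiction. ∎

### C.2 Proof of Proposition 6.2

**The market.** Campaign $0$ has budget $2$ and cap $1$, and it bids $1$ in both equilibria. Campaign $1$ has budget $n+3/4$, cap $2$, and $n$ requests of its own with rate $1$. The two share one single-slot request. Their log-rates $\log r_0$ and $\log r_1$ on it are independent and uniform on $[-1/\phi,0]$. This market is $(\phi,1/2)$-diffuse.

The hard bid is $b_1^\star=r_0/r_1$. Indeed, the two scores then tie and $n|b_1^\star-1|\le0.051$. The share $(n+\frac34-nb_1^\star)/r_0$, which exhausts the budget, therefore lies in $(0,1)$.

**The error.** At the bid $\hat b=b_1^\star+T/r_1<2$, the smoothed spend of campaign $1$ is

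$$n\hat b+(r_0+T)\,\sigma(1/2)\le n+0.051+0.051+0.63<n+\tfrac34.$$

Spend increases with the bid, so the smoothed equilibrium bid exceeds $\hat b$. Hence $\delta_1\ge\log(1+T)\ge T/2$. Since $\Lambda_{\mathbf T}=2T$, we obtain $B_1\delta_1\ge nT/2=\phi\Lambda_{\mathbf T}/80$. ∎

### C.3 Proof of Proposition 6.3

Take one request with two slots and three campaigns, with budgets $1,\frac12,\frac12$ and all caps equal to $4$. For any rates in $[\frac12,1]$, the hard equilibrium has all scores equal to $1$ and the allocation $(1,\frac12,\frac12)$.

For $0<w<1/3$, consider the scores and allocation

$$\mathbf s=\Bigl(\frac1{1-w},\frac1{1+w},\frac1{1+w}\Bigr),\qquad\mathbf p=\Bigl(1-w,\frac{1+w}2,\frac{1+w}2\Bigr).$$

They exhaust all budgets at bids below the caps. They form the smoothed FPPE exactly when

$$\frac{2w}{1-w^2}=T\log\frac{(1-w)^2}{w(1+w)}.$$

The right side tends to infinity as $w\to0$ and vanishes at $w=1/3$, so a root exists. As $T\to0$, the equation forces $w\to0$, and then $w/T\to\infty$. The claim follows from $\delta_1=-\log(1-w)\ge w$ and $\Lambda_{\mathbf T}=3T$. ∎
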